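# Noisy Job Market Signaling with Coarse Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Spence's job market signaling game when education is chosen from a grid of mesh $h$, observed with Gaussian noise of standard deviation $\sigma$, and priced by a Bayesian or partially cursed firm. With a continuum of types and smooth, convex, single-crossing costs, the outcomes that survive as $h$ and $\sigma$ vanish depend on $\rho=\lim h/\sigma$. The Riley outcome and pooling at zero education always survive, and they are the only survivors if and only if $\rho=0$. No belief refinement is used. A pool at positive education survives only if its members' marginal costs differ by a factor of at most $\exp(\rho^2)$, and this constant is sharp. For uniform types and cost $e/\theta$, we identify every possible limit. Finally, for power costs, we determine how small $h$ and $\sigma$ must be for education to remain asymptotically revealing as the firm becomes fully cursed.

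## 1 Introduction

The job market signaling game of Spence (1973) has many equilibria, and applied work almost always uses one of them: the least-cost separating outcome of Riley (1979). The usual justification is a restriction on what the firm believes after a message that nobody sends (Cho and Kreps, 1987; Banks and Sobel, 1987; Cho and Sobel, 1990; Ramey, 1996). This argument treats education as perfectly divisible and perfectly observed. In practice, education comes in units and employers read it with error. Once the error has full support, no observation is off path, and these restrictions have no force.

Lin and Tan (2025) give a reason to take both frictions seriously. Their firm is *cursed* in the sense of Eyster and Rabin (2005) and Fong, Lin, and Palfrey (2025): it partly overlooks the link between the worker's type and the worker's choice. They show that greater cursedness shrinks the Riley education levels toward zero while leaving them fully revealing. They also observe that a coarse message space can destroy separation, ask whether a fine one restores the continuous benchmark, and conjecture that noise favors pooling.

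Which outcomes survive when both frictions are present but small? We show that the richness of a message space has to be measured against the noise. In Section 2, education lies on a grid of mesh $h$ and is observed with Gaussian noise of standard deviation $\sigma$. We let both vanish with $h/\sigma\to\rho$. Our selection results hold for every degree of cursedness $\chi<1$, including the Bayesian case $\chi=0$, under smoothness, convexity, and single-crossing assumptions on costs.

In Section 3, we treat $\rho=0$, which includes continuous education. With a continuum of types, or with two types, exactly two outcomes are limits of equilibria: the Riley outcome and pooling at zero education (Proposition 1). Noise therefore selects among the informative equilibria without any assumption about off-path beliefs.

In Section 4, we show that this selection fails for every $\rho>0$ when there is a continuum of types, even though the grid becomes arbitrarily fine. Proposition 2, our main result, gives two conditions that every limit satisfies. First, marginal costs within a pool at positive education differ by a factor of at most $\exp(\rho^2)$. Second, the type at a jump in education must not want to stop halfway and be identified. The strict versions of these conditions are sufficient for outcomes with finitely many pools, subject to a rank condition when no type separates. In particular, the Riley outcome is always a limit, and it is the only informative limit if and only if $\rho=0$ (Corollary 1). For uniform types and cost $e/\theta$, the characterization is exact (Corollary 2).

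Noisy signaling goes back to Matthews and Mirman (1983), and the idea of selecting equilibria by vanishing noise is due to Carlsson and Dasgupta (1997), whose receiver has two actions. De Haan, Offerman, and Sloof (2011) and Jeitschko and Normann (2012) study two types. The closest result to Proposition 1 is that of Si and Zhou (2026). They allow a continuum of types and log-concave noise, and they also find two limits. Their receiver only approves or rejects, so its strategy is a single cutoff and the informative limit consists of two pools. Our firm chooses an entire wage schedule. Bilancini and Boncinelli (2014) show that any given separating profile fails when noise is small enough. This is compatible with our results, because our equilibria vary with the noise and need separate only in the limit. The same contrast appears between Bagwell (1995) and van Damme and Hurkens (1997) in games of commitment. To our knowledge, the role of $h/\sigma$ has not been identified before.

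Finally, in Section 5, we apply the results to a nearly fully cursed firm and prove a version of Lin and Tan's conjecture about noise. All proofs are in the Appendix.

## 2 The Noisy Job Market Signaling Game

A worker has productivity $\theta\in[\underline\theta,\bar\theta]$, where $0<\underline\theta<\bar\theta$, drawn from a distribution $F$. In the *continuum model*, $F$ has a positive Lipschitz density $f$ on this interval. In the *finite model*, its support is $\underline\theta=\theta^1<\dots<\theta^J=\bar\theta$.

The worker chooses education $e$ from $M_h=\{0,h,2h,\dots\}$, where $M_0=\mathbb R_+$, at a cost $c(e|\theta)$. We assume throughout that:

1. $c$, $c_e$, $c_\theta$, and $c_{e\theta}$ are continuous, $c(0|\theta)=0$, and $c$ is convex in $e$;
2. for some constant $L$ and all $e>0$, we have $c_e>0$ and $-Lc_e\le c_{e\theta}<0$;
3. for some exponent $s$ and all small $e$, we have $c(e|\bar\theta)\ge e^s$.

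Every power cost $e^r/\theta$ with $r\geq1$ qualifies. The letter $e$ always denotes education.

The firm observes $Y=e+\sigma Z$, where $\sigma>0$ and $Z$ is an independent standard normal variable. Given the worker's strategy, let
$$m(y)=\mathbb E[\theta\mid Y=y],\qquad W(e)=\mathbb E[m(e+\sigma Z)].$$
A $\chi$-cursed firm believes that, with probability $\chi$, the worker follows the population's average strategy. Its posterior is then $\chi$ times the prior plus $1-\chi$ times the Bayesian posterior. It pays the mean of this posterior, $\chi\mathbb E[\theta]+k\,m(Y)$, where $k\equiv1-\chi>0$. Since no observation is off path, cursed sequential equilibrium takes the following form.

**Definition 1.** An *equilibrium* of the game $\Gamma(\chi,\sigma,h)$ is a possibly mixed strategy under which almost every type $\theta$ maximizes $kW(e)-c(e|\theta)$ over $M_h$, where $W$ is derived from that strategy.

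To handle mixing, we give the worker a *rank* $q$, uniform on $(0,1)$, and write $\theta(q)$ for the left-continuous quantile function of $F$. By single crossing, every equilibrium is described by a nondecreasing schedule $e(q)$. In the continuum model, we also index schedules by type.

An *outcome* is an equilibrium path of the game with continuous education and no noise. Formally, it is a pair $(e,w)$ of nondecreasing functions of rank such that $w=\mathbb E[\theta\mid e]$ almost surely and, with $U(\theta)\equiv\sup_q\{kw(q)-c(e(q)|\theta)\}$,
$$U(\theta(q))=kw(q)-c(e(q)|\theta(q))\ \text{ for all }q,\qquad U(\underline\theta)\ge k\underline\theta. \tag{1}$$
We identify outcomes that agree almost everywhere. A *pool* is a maximal open interval of ranks on which $e$ is constant, provided that it contains more than one type. The *no-education outcome* is $e\equiv0$, and every other outcome is *informative*.

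In the continuum model, the *Riley outcome* has $w(\theta)=\theta$. Its schedule $e^R$ is the inverse of the solution to $k\vartheta'(e)=c_e(e|\vartheta(e))$ with $\vartheta(0)=\underline\theta$. In the finite model, let $R_j$ be the outcome in which types $\theta^1,\dots,\theta^j$ choose zero, and each higher type separates at the level that leaves the type just below it indifferent. Then $R_1$ is the Riley outcome and $R_J$ is the no-education outcome.

**Definition 2.** A sequence $(\sigma_n,h_n)\to(0,0)$ is a *vanishing sequence with coarseness* $\rho\in[0,\infty]$ if $h_n/\sigma_n\to\rho$. An outcome $(e,w)$ is a *limit* along it if there are equilibria $e_n$ of $\Gamma(\chi,\sigma_n,h_n)$ with $e_n\to e$ in $L^1$.

Lemma 1 in the Appendix shows that, along a vanishing sequence, any equilibria have a subsequence that converges to an outcome, and that wages converge with them. The no-education outcome is always a limit, because a firm that expects no education attributes whatever it sees to noise.

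## 3 Equilibrium Selection with Fine Messages

We begin with message spaces that are fine relative to the noise.

**Proposition 1.** *Fix $\chi<1$ and a vanishing sequence with coarseness $\rho=0$.*

1. *In the continuum model, the limits are exactly the Riley outcome and the no-education outcome.*
2. *In the finite model, every limit is one of $R_1,\dots,R_J$, and both $R_1$ and $R_J$ are limits.*

With two types, the only informative limit is thus the outcome that Lin and Tan (2025) select with their cursed intuitive criterion.

The intuition is as follows. Members of a pool earn nearly the same wage, so their choices must differ by much less than $\sigma$. Otherwise the firm could tell them apart. We show that the marginal return to education is nearly constant over such a short range. Types with different marginal costs therefore cannot all be optimizing, unless they are at the corner $e=0$. In the continuum model, a partial pool at zero also fails. The first type above it could cut its education and still be recognized.

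## 4 Equilibrium Selection with Coarse Messages

We now turn to the continuum model with $\rho>0$.

**Definition 3.** An outcome is *$\rho$-admissible* if every pool $(a,b)$ of types at an education level $e^*>0$ satisfies
$$\frac{c_e(e^*|a)}{c_e(e^*|b)}\le\exp(\rho^2), \tag{P}$$
and every type $t\in(\underline\theta,\bar\theta)$ at which education jumps satisfies
$$kt-c\Big(\frac{e(t-)+e(t+)}2\,\Big|\,t\Big)\le U(t). \tag{M}$$
It is *strictly $\rho$-admissible* if it has finitely many pools, these inequalities are strict, and either $e(\underline\theta+)=0$ or $U(\underline\theta)>k\underline\theta$.

The pooling condition (P) is vacuous when $\rho=\infty$. The midpoint condition (M) fails at any jump with $w(t+)=t$. Hence a pool that does not reach $\bar\theta$ must be followed immediately by another pool. An admissible outcome with finitely many pools therefore follows the Riley schedule up to some type, and consists of pools from there on.

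If no type separates, we call it a *step outcome*. It has cutoffs $\underline\theta=t_0<\dots<t_N=\bar\theta$ and education levels $e_1<\dots<e_N$. Let $\mu(a,b)=\mathbb E[\theta\mid a<\theta<b]$. The cutoffs solve
$$\Psi_i(t)\equiv k[\mu(t_i,t_{i+1})-\mu(t_{i-1},t_i)]-[c(e_{i+1}|t_i)-c(e_i|t_i)]=0,\qquad 1\le i<N. \tag{2}$$
A step outcome is *regular* if $N=1$ or the Jacobian of $\Psi$ in $(t_1,\dots,t_{N-1})$ is nonsingular. Regularity lets the cutoffs adjust when education is rounded to the grid.

**Proposition 2.** *In the continuum model, fix $\chi<1$ and a vanishing sequence with coarseness $\rho\in(0,\infty]$.*

1. *Every limit is $\rho$-admissible.*
2. *Every strictly $\rho$-admissible outcome is a limit, provided that it begins with an interval of separating types or is a regular step outcome.*

To see where the constant comes from, consider a pool at $e^*$. Suppose a small share $\omega$ of its members, the lowest ones, choose $e^*-h$ instead. We call them *stragglers*. A worker who chooses $e^*+jh$ is taken for a straggler with expected posterior probability close to $\omega\exp(-j\rho^2)$. The return to the last step up to $e^*$ is therefore $\exp(\rho^2)$ times the return to the next step. The pool holds if its lowest type is willing to take the first of these steps and its highest type declines the second. The main work in part 1 is to show that no other arrangement of stragglers does better.

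Stragglers also explain (M). An observation in the upper half of a gap is attributed to types at least as high as the type at the jump.

**Corollary 1.** *In the continuum model with $\chi<1$, the Riley outcome is a limit along every vanishing sequence. It is the only informative limit if and only if $\rho=0$. Moreover, suppose $c(e|\theta)=\kappa(e)/\theta$ and $t\in(\underline\theta,\bar\theta)$. The outcome that separates the types below $t$ and pools those above is a limit if $\bar\theta/t<\exp(\rho^2)$, and is not a limit if $\bar\theta/t>\exp(\rho^2)$.*

For example, when the mesh is half a standard deviation, a top pool can contain workers whose productivities differ by 28%. When it is one standard deviation, they can differ by a factor of 2.7. In both cases, the grid becomes arbitrarily fine.

Proposition 2 leaves three cases undecided in general: ties in the inequalities, infinitely many pools, and irregular step outcomes. For the following benchmark, we can settle all of them.

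**Corollary 2.** *Let $F$ be uniform, $c(e|\theta)=e/\theta$, $\chi<1$, and $\rho\in(0,\infty]$. An outcome is a limit along some vanishing sequence with coarseness $\rho$ if and only if*

1. *every pool $(a,b)$ at positive education has $b/a\le\exp(\rho^2)$, and*
2. *every pool that does not reach $\bar\theta$ is followed immediately by a pool that is at least as long.*

## 5 Application: Information Transmission under Severe Cursedness

Without frictions, education reveals productivity for every $\chi<1$, at a cost that vanishes as $\chi\to1$ (Lin and Tan, 2025). Our last result shows how much precision this requires.

**Proposition 3.** *Consider the continuum model.*

1. *Let $c(e|\theta)=e^r/\theta$ with $r\ge1$, and take any $\chi_n<1$, $\sigma_n>0$, and $h_n\geq0$. There are equilibria of $\Gamma(\chi_n,\sigma_n,h_n)$ with $\mathbb E[(\theta-m_n(Y))^2]\to0$ if and only if*
$$\frac{\sigma_n+h_n}{(1-\chi_n)^{1/r}}\to0.$$
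2. *Suppose $c(e|\bar\theta)\ge\gamma e^2$ whenever $c(e|\bar\theta)\le\bar\theta-\underline\theta$. If $1-\chi<4\gamma\sigma^2/(\bar\theta-\underline\theta)$, then for every $h$, the only equilibrium has no education.*

Part 2 covers linear and quadratic costs. For these, any fixed amount of noise shuts down signaling before the firm becomes fully cursed, in line with Lin and Tan's conjecture. For power costs, two separate comparisons govern information transmission. The size of the frictions relative to $(1-\chi)^{1/r}$ determines whether education can be asymptotically revealing. When it can, their size relative to each other determines whether every informative limit is revealing.

## Appendix: Omitted Proofs

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $|S|$ for the measure of a set of ranks. The positive constants $C$ and $\delta$ do not depend on $n$ and may change between lines. We often drop the index $n$ from $\sigma_n$ and $h_n$, and we put $\rho_n=h_n/\sigma_n$.

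### Preliminary Lemmas

One existence proof modifies the cost function. We therefore prove Lemmas 1–4 for any *auxiliary cost*. This means that $c$ and $c_e$ are continuous, $c$ is convex in $e$, $c_e$ is strictly decreasing in $\theta$ for $e>0$, and $c$ equals the true cost when $\theta=\underline\theta$ or $e$ is large.

**Lemma 1.** *Each game has an equilibrium. Along a vanishing sequence, any equilibria $e_n$ have a subsequence on which $e_n(q)\to e(q)$ and $W_n(e_n(q))\to w(q)$ for every $q$, where $(e,w)$ is an outcome and $m_n(Y_n)\to w(q)$ in probability. Moreover, if some rank chooses $x$ and $n$ is large, then*
$$m_n(x+D)-m_n(x)\le C(D+h)\qquad\text{for }\sigma\le D\le1. \tag{A.1}$$

*Proof.* Messages above some $\bar e$, independent of $\sigma$ and $h$, are dominated by zero. The joint laws of $(\theta,e)$ with marginal $F$ and $e\in M_h\cap[0,\bar e]$ form a weakly compact convex set. By Bayes' formula and dominated convergence, $W(e)$ is jointly continuous in the law and in $e$. The correspondence that assigns to each law the laws concentrated on optimal pairs thus has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

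By single crossing, every optimal message of a higher type is at least every optimal message of a lower type. We can therefore let $e_n(q)$ be the left-continuous quantile function of education. It is optimal for $\theta(q)$ at every $q$, because the set of optimal pairs is closed. The posterior over ranks increases with $y$ in the likelihood ratio order, so $m_n$ and $W_n$ are nondecreasing.

Suppose $x$ is chosen, and take a message $x'\in[x+D,x+D+h]$. Optimality of $x$ gives
$$C(D+h)\ge W_n(x')-W_n(x)=\int m_n'(y)\Big[\Phi\Big(\frac{y-x}\sigma\Big)-\Phi\Big(\frac{y-x'}\sigma\Big)\Big]dy.$$
The bracket is at least $\Phi(1)-\frac12$ on $[x,x']$, which proves (A.1). For fixed $R$, it is also bounded away from zero on $[x-R\sigma,x+R\sigma]$. Taking $D=\sigma$ shows that $m_n$ varies by $O(\sigma+h)$ on that interval. Hence $m_n(Y_n)-W_n(e_n(q))\to0$ in probability.

Helly's theorem gives the pointwise limits, and the incentive constraints pass to the limit to give (1). In particular, ranks with equal $e$ have equal $w$. For bounded continuous $\psi$, the identity $\mathbb E[(\theta-m_n(Y_n))\psi(Y_n)]=0$ becomes $\mathbb E[(\theta-w)\psi(e)]=0$. Thus $w=\mathbb E[\theta\mid e]$. $\blacksquare$

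Note that $w=\theta$ almost everywhere outside pools. In Lemmas 2 and 4, $(e,w)$ is a pointwise limit as in Lemma 1.

**Lemma 2.** *Suppose $z<z'$, the point $z'$ is in the support of limit education, and all ranks with $\theta(q)<\theta'$ choose at most $z+o(1)$, uniformly. Then $U(\theta)\ge k\theta'-c(y|\theta)$ for every type $\theta$ and every $y\ge(z+z')/2$.*

*Proof.* Take $(z+z')/2<y_0<\min\{y,z'\}$. A small neighborhood of $z'$ carries mass bounded away from zero and is strictly closer to $y_0$ than $z$ is. The posterior probability at $y_0$ of the types below $\theta'$ therefore vanishes. By monotonicity, $\liminf W_n(y_n)\ge\theta'$ for messages $y_n\to y$. No type gains by deviating to $y_n$, which gives the inequality. The boundary cases follow by continuity. $\blacksquare$

The next lemma is a standard uniqueness property (compare Mailath, 1987).

**Lemma 3.** *In the continuum model, let bounded nondecreasing functions $(e,w)$ satisfy (1). Suppose that on $[\underline\theta,\tau]$, the cost is the true cost and $w(\theta)=\theta$ almost everywhere. Then $e=e^R$ on $(\underline\theta,\tau)$.*

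*Proof.* Condition (1) forces $U(\underline\theta)=k\underline\theta$. On $[\underline\theta,\tau]$, $U$ is Lipschitz with $U'=-c_\theta(e(\theta)|\theta)$ almost everywhere. The same holds for the Riley payoff $U^R$. Almost everywhere, $U>U^R$ implies $e<e^R$ and hence $U'<(U^R)'$, and symmetrically for $U<U^R$. So $(U-U^R)^2$ is nonincreasing and starts at zero. $\blacksquare$

The key lemma examines a pool at the scale of the noise.

**Lemma 4.** *If $\rho=0$, then in either model, $(e,w)$ has no pool at positive education. If $0<\rho<\infty$, then in the continuum model, every such pool satisfies (P).*

*Proof.* Let $P$ be a pool at $e^*>0$, with mass $A$ and mean type $\mu$. Choose $q^*\in P$ such that $(\theta(q)-\mu)(q-q^*)\ge0$ on $P$. Also fix $\alpha,\beta\in P$ with $\theta(\alpha)<\mu<\theta(\beta)$. Put
$$e_n^*=e_n(q^*),\qquad x_n(q)=(e_n(q)-e_n^*)/\sigma.$$

**Step 1: The pool is narrower than the noise.** Let $\psi$ be continuous, with values in $[0,1]$ and $\psi(e^*)=1$. We have
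$$\mathbb E\big[(\theta-m_n(Y_n))\,\psi(Y_n)\,(\mathbf 1\{Y_n>e_n^*\}-\tfrac12)\big]=0.$$
By Lemma 1, it follows that $\int(\theta-w)\psi(e)(\Phi(x_n)-\frac12)\,dq\to0$. Shrinking the support of $\psi$ to $\{e^*\}$ gives
$$\int_P(\theta(q)-\mu)\big(\Phi(x_n(q))-\tfrac12\big)\,dq\to0.$$
The integrand is nonnegative, $x_n$ is monotone, and $\theta-\mu$ is bounded away from zero near both ends of $P$. Hence $x_n\to0$ uniformly on compact subsets of $P$.

From now on, we measure messages and observations from $e_n^*$ in units of $\sigma$, keeping the names $m_n$ and $W_n$. The observation has density $g_n(y)=\int\phi(y-x_n)\,dq$, and the posterior $\pi_y$ has density $\phi(y-x_n(q))/g_n(y)$. Outside the closure of $P$, we have $|x_n|\to\infty$. Thus $g_n\to A\phi$ pointwise, $\pi_0$ converges in total variation to the uniform law on $P$, and $m_n(0)\to\mu$. Differentiation gives
$$m_n'(y)=\tfrac12\iint(\theta(q)-\theta(q'))(x_n(q)-x_n(q'))\,\pi_y(dq)\,\pi_y(dq'), \tag{A.2}$$
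where the integrand is nonnegative.

**Step 2: Stragglers have mass $O(\sigma)$ and Gaussian tails.** We claim that for large $n$ and all integers $1\le r\le\sigma^{-1/2}$,
$$|\{r\le|x_n|<r+1\}|\le C\sigma\exp(-r^2/4). \tag{A.3}$$

Suppose $S=\{-r-1<x_n\le-r\}$ is nonempty. Since $h=O(\sigma)$, applying (A.1) to a rank in $S$ gives $m_n(0)-m_n(-r)\le C\sigma r$. So some $y\in[-r,-r+1]$ satisfies $m_n'(y)\le C\sigma r$. At this point $m_n(y)=\mu+o(1)$, uniformly in $r$.

Fix $\theta'\in(\theta(\alpha),\mu)$ and let $B=\{\theta\ge\theta',\ |x_n|\le\frac12\}$. Types are bounded and the posterior mean is near $\mu$, so $\pi_y(\theta\ge\theta')$ is bounded away from zero. These ranks exceed $\alpha$, so they have $x_n\ge-\frac12$. In addition, $\pi_y(x_n>\frac12)\le\pi_0(x_n>\frac12)\to0$. Hence $\pi_y(B)\ge\delta$.

The ranks in $S$ lie below $\alpha$. Restricting (A.2) to $S\times B$ therefore gives $\pi_y(S)\le C\sigma r$. On the other hand,
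$$\frac{\pi_y(S)}{\pi_y(B)}\ge\frac{|S|\,\phi(2)}{\phi((r-3/2)^+)}.$$
Together, these inequalities bound $|S|$ as in (A.3).

For $S=\{r\le x_n<r+1\}$, apply (A.1) to $q^*$ to get $m_n(r)-m_n(0)\le C\sigma r$. The same argument then applies with $y\in[r-1,r]$, $\theta'\in(\mu,\theta(\beta))$, and $B=\{\theta\le\theta',\ |x_n|\le\frac12\}$. This proves (A.3).

Finally, some $y\in[0,1]$ has $m_n'(y)\le C\sigma$. At that point, the posterior density is bounded away from zero on $\{|x_n|<1\}$. By (A.2),
$$\iint_{\{|x_n|<1\}^2}(\theta(q)-\theta(q'))(x_n(q)-x_n(q'))\,dq\,dq'\le C\sigma. \tag{A.4}$$

**Step 3: The rescaled wage has a smooth limit.** Let $I_n=\{|x_n|\le\sigma^{-1/2}\}$, and let $\mu_n\to\mu$ be its mean type. Define
$$H_n(z)=\int_{I_n}(\theta-\mu_n)\mathbf 1\{x_n>z\}\,dq=-\int_{I_n}(\theta-\mu_n)\mathbf 1\{x_n\le z\}\,dq.$$
Monotonicity gives $H_n\ge0$. The integral $\int H_n\,dz$ equals $|I_n|$ times the covariance of $\theta$ and $x_n$ on $I_n$, so it is $O(\sigma)$ by (A.3) and (A.4). By (A.3), we also have $H_n(z)\le C\sigma\exp(-(|z|-1)^2/4)$ for $|z|\ge1$. The measures $\nu_n=H_n\,dz/(A\sigma)$ thus have bounded mass and uniform Gaussian tails. Along a subsequence, they converge weakly to a measure $\nu$.

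For $|y|\le\sigma^{-1/2}/4$, the posterior probability of the complement of $I_n$ is at most $C\exp(-\delta/\sigma)$. For bounded $u$, conditioning the posterior on $I_n$ therefore changes $W_n(u)$ by $o(\sigma)$. Put $\tilde g_n(y)=\int_{I_n}\phi(y-x_n)\,dq$. Using $\phi(y-x)=\int_{z<x}(y-z)\phi(y-z)\,dz$, we obtain
$$\frac{W_n(u)-\mu_n}\sigma=\int K_n(z,u)\,\nu_n(dz)+o(1),\qquad K_n(z,u)=\int(y-z)\phi(y-z)\frac{A\phi(y-u)}{\tilde g_n(y)}\,dy.$$
Here $\tilde g_n\to A\phi$ pointwise, and $\tilde g_n(y)\ge\frac A2\phi(|y|+1)$ for large $n$. Hence $|K_n(z,u)|\le C\exp(C|z|)$ for bounded $u$. By dominated convergence, $K_n(z,u)\to u\exp(zu)$ locally uniformly. It follows that, locally uniformly in $u$,
$$\frac{W_n(u)-W_n(0)}\sigma\to V(u)\equiv u\int\exp(zu)\,\nu(dz).$$
The function $V$ is smooth, because $\nu$ has Gaussian tails.

**Step 4: Incentives.** For $q\in P$, put $\gamma(q)=c_e(e^*|\theta(q))$. This function is not constant on $P$. Divide the incentive constraints of $q$ by $\sigma$ and use $x_n(q)\to0$. Since $e^*>0$, deviations in both directions are available, so
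$$kV(u)\le\gamma(q)\,u \tag{A.5}$$
for all $u\in\mathbb R$ if $\rho=0$, and for all $u\in\rho\mathbb Z$ if $\rho>0$. When $\rho=0$, this gives $\gamma(q)=kV'(0)$ for every $q\in P$, a contradiction.

Now let $\rho>0$, and let $(a,b)$ be the types in the pool. The function $H_n$ is constant between grid points. Integration by parts gives
$$V(u)=\sum_{i\ne0}p_i\,[\exp(i\rho u)-1],\qquad p_i=\lim_n\frac1{A\sigma}\int_{\{x_n=i\rho_n\}}(\theta-\mu_n)\,dq.$$
For large $n$, ranks at negative grid points lie below $\alpha$, and ranks at positive grid points lie above $\beta$. Thus $ip_i\ge0$. The marginal returns are therefore
$$d_j\equiv\frac{k[V((j+1)\rho)-V(j\rho)]}{\rho}=\sum_{i\neq0} b_i\exp(ij\rho^2),\qquad b_i=\frac{kp_i[\exp(i\rho^2)-1]}{\rho}\ge0.$$
In particular, $d_j$ is convex in $j$. By (A.5),
$$d_0\le c_e(e^*|b)<c_e(e^*|a)\le d_{-1}.$$
Convexity then implies $d_j>d_{-1}$ for every $j\le-2$.

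Suppose $p_i\ne0$ for some $i\le-2$. For all large $n$, some type then chooses the grid point $i\rho_n$. These types converge to $a$, since $x_n\to-\infty$ below the pool and $x_n\to0$ inside it. They do not gain by moving up one step, so $d_i\le c_e(e^*|a)\le d_{-1}$, a contradiction. Hence $b_i=0$ for $i\le-2$, and
$$c_e(e^*|a)\le d_{-1}=\sum_{i\ge-1}b_i\exp(-i\rho^2)\le\exp(\rho^2)\,d_0\le\exp(\rho^2)\,c_e(e^*|b).\qquad\blacksquare$$

### Proof of Proposition 1

**Step 1: Limits in the continuum model.** By Lemma 4, the only possible pool is at zero. Suppose it ends at $t<\bar\theta$, and put $z'=e(t+)$. Then $w(t+)=t>w(t-)$. Continuity of $U$ gives
$$U(t)=kt-c(z'|t)=kw(t-)-c(0|t).$$
Thus $c(z'|t)>c(0|t)$, so $z'>0$, and convexity gives $c(z'/2|t)<c(z'|t)$. However, Lemma 2 with $z=0$ and $\theta'\uparrow t$ gives $U(t)\ge kt-c(z'/2|t)$, a contradiction.

Hence either $e\equiv0$ or there is no pool. This conclusion holds for any auxiliary cost. For the true cost, Lemma 3 identifies the second case as the Riley outcome.

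**Step 2: Limits in the finite model.** By Lemma 4, almost every rank with positive education has $w=\theta$. By (1), almost every rank of type $\theta^1$ then chooses zero. Suppose a positive mass of type $\theta^j$ has positive education. These ranks have the same $w$, so they choose the same level $z'$.

Let $q'$ be the highest rank of type $\theta^{j-1}$. If $e(q')<z'$, then Lemma 2 with $\theta'=\theta^j$ shows that type $\theta^j$ gains by choosing slightly less than $z'$. Hence $e(q')=z'$. It follows that almost all of type $\theta^j$ chooses $z'$, and that $U(\theta^{j-1})=k\theta^j-c(z'|\theta^{j-1})$. The limit is therefore one of $R_1,\dots,R_J$.

**Step 3: The Riley outcome is a limit.** In the continuum model, fix $\tau\in(\underline\theta,\bar\theta)$ and $0<\hat e<e^R(\tau)$. In the finite model, let $\tau=\theta^1$, and let $\hat e>0$ be below the Riley education of $\theta^2$. Consider the auxiliary cost
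$$\tilde c(e|\theta)=c(e|\theta)+\Lambda\,(\theta-\tau)^+\big[(\hat e-e)^+\big]^2.$$
Choose $\Lambda$ so large that $\tilde c_e(0|\theta)<0$ for types near $\bar\theta$ in the continuum model, and for all types above $\theta^1$ in the finite model. Take equilibria $e_n$ for $\tilde c$, and consider any subsequence that converges as in Lemma 1. Since $W_n$ is nondecreasing, the types just named have positive education in the limit.

In the continuum model, Step 1 shows that the limit has no pool. Lemma 3 then gives $e(\tau)\ge e^R(\tau)>\hat e$.

In the finite model, Lemma 4 shows that there is no pool, so $U(\theta^1)=k\theta^1$. The incentive constraint of $\theta^1$ then puts all higher types above $\hat e$, where $\tilde c=c$. The argument of Step 2 shows that the highest rank of type $\theta^1$ also has limit education above $\hat e$.

The subsequence was arbitrary. So in both models, for all large $n$, type $\tau$ has an optimal message $z_n>\hat e$. Types up to $\tau$ face their true cost. A higher type chooses at least $z_n$, and its choice is optimal under $c$ among messages of at least $z_n$, because the two costs agree there. By single crossing with $\tau$, under $c$ it prefers $z_n$ to every lower message.

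Thus $e_n$ is an equilibrium for the true cost. By Steps 1 and 2, every convergent subsequence has the Riley outcome as its limit. The no-education strategy is an equilibrium for every $n$. $\blacksquare$

### Proof of Proposition 2

For part 1, condition (P) is Lemma 4. Condition (M) follows from Lemma 2 with $z=e(t-)$, $z'=e(t+)$, and $\theta'\uparrow t$.

For part 2, Steps 1–3 treat a regular, strictly admissible step outcome with cutoffs $t_i^*$ and education levels $e_i^*$. Steps 4 and 5 obtain the remaining outcomes by approximation. Throughout, $\rho_n\ge\delta$, so $\exp(-\delta/\sigma^2)$ is smaller than every power of $h$. We call terms of this size *negligible*.

**Step 1: A family of strategies.** Choose grid points $e_i\to e_i^*$, with $e_1=0$ if $e_1^*=0$. Take cutoffs $t$ in a small closed ball around $t^*$. For each $i$ with $e_i^*>0$, take $\varepsilon_i\in[0,\sqrt h]$, and put $\varepsilon_1=0$ if $e_1^*=0$. In group $i$, which consists of the types in $[t_{i-1},t_i)$, the stragglers $\theta<t_{i-1}+\varepsilon_i$ choose $e_i-h$ and the others choose $e_i$.

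Let $\omega_i$ be the ratio of the masses of these two subgroups, which is of order $\varepsilon_i$. Let $\hat\mu_i$ be the mean type at $e_i$, and let $\hat\mu_i-\Delta_i$ be the mean type of the stragglers (or $t_{i-1}$ if there are none). The gap $\Delta_i$ is bounded away from zero. Conditional on group $i$ and the observation $e_i+\sigma y$, the odds of a straggler are
$$\omega_i\exp(-\rho_ny-\rho_n^2/2). \tag{A.6}$$
Let $\lambda_i(y)$ be the corresponding probability, and put $D_i(u)=\mathbb E[\lambda_i(u+Z)]$.

Write $y_i=(e_i^*+e_{i+1}^*)/2$, with $y_0=-\infty$ and $y_N=\infty$. For fixed small $\eta>0$ and $x\in[y_{i-1}+\eta,y_i-\eta]$, the other groups have a negligible effect on $W(x)$. So, uniformly in the parameters and up to a negligible term,
$$W(x)=\hat\mu_i-\Delta_iD_i\big((x-e_i)/\sigma\big). \tag{A.7}$$

We need two properties of $D_i$ when $\omega_i>0$. First, taking expectations in (A.6), and then using dominated convergence and $\omega_i\to0$, gives
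$$D_i(u)\le\omega_i\exp(-\rho_nu),\qquad\text{and}\qquad D_i(j\rho_n)/\omega_i\to\exp(-j\rho^2)\ \text{ for fixed }j\text{ if }\rho<\infty. \tag{A.8}$$

Second, $D_i(u)=G(u_0-u)$ for some $u_0$, where $G$ is the distribution function of $Z+X/\rho_n$ and $X$ is an independent standard logistic variable. Convolutions of log-concave densities and their distribution functions are log-concave (Prékopa, 1973). Since $G(0)=\frac12$ and $G'(0)=\mathbb E[\phi(X/\rho_n)]$ is bounded away from zero, $(\log G)'\ge\delta$ on $(-\infty,0]$. Hence
$$D_i(u-v)\ge\min\{\tfrac12,\ \exp(\delta v)D_i(u)\}\qquad\text{for }v\ge0. \tag{A.9}$$

**Step 2: Indifference.** Define
$$A_i=k[W(e_i)-W(e_i-h)]-[c(e_i|t_{i-1}+\varepsilon_i)-c(e_i-h|t_{i-1}+\varepsilon_i)]\quad\text{if }e_i^*>0,$$
$$B_i=k[W(e_{i+1}-h)-W(e_i)]-[c(e_{i+1}-h|t_i)-c(e_i|t_i)]+A_{i+1}\quad\text{if }i<N.$$
These are continuous in the parameters. If all of them vanish, every boundary type is indifferent between the two messages used next to it.

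At $\varepsilon_i=0$, the wage difference in $A_i$ is negligible, so $A_i<0$. At $\varepsilon_i=\sqrt h$, we have $D_i(0)\le\omega_i$ and $D_i(-\rho_n)\ge\lambda_i(-\rho_n)/2\ge\omega_i/4$. By (A.9), $D_i(-\rho_n)-D_i(0)\ge\delta\sqrt h$, so $A_i>0$.

In $B_i$, the terms $W(e_{i+1}-h)$ cancel. By (A.7) and (A.8), $B$ therefore converges uniformly to the function $\Psi$ in (2). Let $Q$ be the Jacobian of $\Psi$ at $t^*$. Take the ball so small that $\|t-t^*-Q^{-1}\Psi(t)\|\le\frac12\|t-t^*\|$ on it.

Consider the map that sends $t$ to $t-Q^{-1}B$, and each free $\varepsilon_i$ to the projection of $\varepsilon_i-A_i$ on $[0,\sqrt h]$. For large $n$, it maps the parameter set into itself, so Brouwer's theorem gives a fixed point. At this point $B=0$, the boundary signs imply $A=0$, and $t\to t^*$.

Put $\gamma_i^-=c_e(e_i^*|t_{i-1}^*)$ and $\gamma_i^+=c_e(e_i^*|t_i^*)$. The equation $A_i=0$ becomes
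$$k\Delta_i[D_i(-\rho_n)-D_i(0)]=h(\gamma_i^-+o(1)). \tag{A.10}$$
In particular, $\delta h\le D_i(-\rho_n)\to0$.

**Step 3: No profitable deviation.** By single crossing, each type's message is optimal among the messages in use. For an unused message between $e_i$ and $e_{i+1}-h$, it suffices to check type $t_i$. Above $e_N$ it suffices to check $t_N=\bar\theta$, and below $e_1-h$ it suffices to check $t_0=\underline\theta$. Fix a small $\eta$. There are three cases.

*(a) Type $t_i$ moves from $e_i$ to $e_i+jh\le y_i-\eta$, where $j\geq1$.* If $e_i=0$, the gain is negligible and the cost is at least $h^s$. Otherwise, convexity shows that the cost is at least $jh(\gamma_i^++o(1))$. For finite $\rho$, (A.8) and (A.10) bound the gain, uniformly in $j$, by
$$h\gamma_i^-\,\frac{1-\exp(-j\rho^2)}{\exp(\rho^2)-1}+o(h)\le jh\big(\gamma_i^-\exp(-\rho^2)+o(1)\big).$$
This is less than the cost, because (P) is strict. For $\rho=\infty$, (A.9) gives $D_i(0)=o(D_i(-\rho_n))$. By (A.10), the gain is then $o(h)$.

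*(b) Type $t_{i-1}$ moves from $e_i-h$ to $e_i-(j+1)h\ge e_i-\eta$, where $j\geq1$.* By convexity, the saving is at most $jh(\gamma_i^-+o(1))$. By (A.9) and (A.10), the wage loss is at least
$$\min\big\{k\Delta_i/3,\ [\exp(\delta j\rho_n)-1]\,h(\gamma_i^-+o(1))\big\}.$$
For small $\eta$, this exceeds the saving whenever $\exp(\delta j\rho_n)-1\ge2j$. That covers every $j$ if $\rho=\infty$, and all but boundedly many $j$ if $\rho<\infty$. For each remaining $j$, (A.8) and (A.10) give a loss of
$$h\gamma_i^-\exp(\rho^2)\,\frac{\exp(j\rho^2)-1}{\exp(\rho^2)-1}+o(h)\ge jh\gamma_i^-\exp(\rho^2)+o(h),$$
which also exceeds the saving.

*(c) Type $t_{i-1}$ moves to a message in $[y_{i-1}-\eta,e_i-\eta]$.* By (A.8) and (A.10), $\omega_i\ge\delta h\exp(-\rho_n^2)$. At the observation $e_i-\eta/2$, the odds (A.6) are therefore at least
$$\delta h\exp\big(\rho_n(\eta-3h)/(2\sigma)\big)\to\infty.$$
At that observation, higher groups have vanishing weight relative to the types at $e_i$. All remaining types are at most $t_{i-1}+\varepsilon_i$. By monotonicity, $W\le t_{i-1}^*+o(1)$ on $[0,e_i-\eta]$. For $i\ge2$ and small $\eta$, the deviation is unprofitable because (M) is strict. For $i=1$, it is unprofitable because $U(\underline\theta)>k\underline\theta$.

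The fixed point is thus an equilibrium for all large $n$, and these equilibria converge to the given step outcome.

**Step 4: Replacing separation by small pools.** The set of limits along the given sequence is closed in $L^1$. Consider a strictly admissible outcome that separates on $[\underline\theta,\tau]$ and pools above, where $\tau>\underline\theta$. We may assume $\tau<\bar\theta$. Indeed, the Riley outcome is approximated by outcomes with one short pool at the top. Such a pool satisfies (P) strictly, since its marginal cost ratio is at most $\exp(L(\bar\theta-\tau))$. Condition (M) is strict because $w(\tau-)=\tau$.

Let $L'$ be a Lipschitz constant for $\log f$. For $a<b$ and $e>0$,
$$\frac{b-\mu(a,b)}{\mu(a,b)-a}\le\exp(L'(b-a)),\qquad\frac{c_e(e|a)}{c_e(e|b)}\le\exp(L(b-a)). \tag{A.11}$$
Fix $L''>L+L'$ and a small $v>0$. Starting from $t_0=\underline\theta$ and $z_0=0$, put
$$v_i=v\exp(L''(t_{i-1}-\underline\theta)),\qquad e_i=z_{i-1}+v_i.$$
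Writing $\mu_i=\mu(t_{i-1},t_i)$, define $t_i$ and then $z_i$ by
$$k(\mu_i-t_{i-1})=c(e_i|t_{i-1})-c(z_{i-1}|t_{i-1}),\qquad k(t_i-\mu_i)=c(z_i|t_i)-c(e_i|t_i).$$
Type $t_i$ is then indifferent among the pairs $(e_i,\mu_i)$, $(z_i,t_i)$, and $(e_{i+1},\mu_{i+1})$. Its payoff is at least $k\underline\theta$, so $z_i\le\bar e$. For small $v$, the recursion is therefore well defined while $t_{i-1}<\tau$, and each pool has length $O(v)$. Each step raises $z_i$ by at least $v$, so some $t_i$ reaches or passes $\tau$. We stop at the first such cutoff.

By convexity and (A.11),
$$z_i-e_i\le\frac{k(t_i-\mu_i)}{c_e(e_i|t_i)}\le\exp\big((L+L')(t_i-t_{i-1})\big)\frac{k(\mu_i-t_{i-1})}{c_e(e_i|t_{i-1})}<v_{i+1}=e_{i+1}-z_i,$$
where the strict inequality uses $k(\mu_i-t_{i-1})\le c_e(e_i|t_{i-1})v_i$. So $z_i$ is below the midpoint of $e_i$ and $e_{i+1}$, which makes (M) strict between the small pools. For small $v$, these pools also satisfy (P) strictly.

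Above the last cutoff, use the given outcome's remaining cutoffs, and determine education by indifference. This defines a step outcome. By Helly's theorem and Lemma 3, it converges to the given outcome as $v\to0$. The strict inequalities for the upper pools therefore persist. At the junction $t$, (M) is strict because $t-w(t-)\to0$ while the jump in education stays bounded away from zero.

**Step 5: Regularity.** The step outcome just built satisfies (P) and (M) strictly, but it has $e_1>0$ and $U(\underline\theta)=k\underline\theta$. If it is regular, lower $e_1$ slightly and recompute the other levels by indifference. The result is regular and strictly admissible.

Suppose it is not regular. The Jacobian of $\Psi$ is tridiagonal, with positive entries just above the diagonal and negative entries just below it. Let $T_i$ be the determinant of the block with indices $i,\dots,N-1$, and put $T_N=1$. Then
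$$T_i=\alpha_iT_{i+1}+\beta_iT_{i+2}\quad\text{for }i\le N-2,\qquad\beta_i>0, \tag{A.12}$$
where $\alpha_i$ is the diagonal entry. Since $T_1=0$, we must have $T_2\ne0$. Otherwise (A.12) would force $T_N=0$.

Move the types in $[\underline\theta,\underline\theta+\varepsilon]$ to a new pool at zero, and recompute the education levels by indifference. Because $U(\underline\theta)=k\underline\theta$, these levels converge to the old ones as $\varepsilon\to0$. Condition (M) is strict at the new cutoff, for the same reason as at the junction in Step 4.

The new diagonal entry is bounded, since the partial derivatives of $\mu$ are at most $\max f/\min f$. Expanding along the new row shows that the determinant tends to $k^2\,\partial_a\mu(\underline\theta,t_1)\,\partial_b\mu(\underline\theta,t_1)\,T_2\ne0$. For small $\varepsilon$, the new outcome is therefore regular and strictly admissible. Steps 1–3 and closedness complete the proof. $\blacksquare$

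### Proof of Corollary 1

For $\rho=0$, apply Proposition 1. For $\rho>0$, the Riley outcome is strictly admissible. As shown in Step 4 above, an outcome with a single top pool satisfies (M) strictly, and it satisfies (P) strictly when the pool is short. With cost $\kappa(e)/\theta$, the ratio in (P) is $\bar\theta/t$. All the claims now follow from Proposition 2. $\blacksquare$

### Proof of Corollary 2

With cost $e/\theta$, condition (M) reads $t-w(t-)\le w(t+)-t$. With uniform types, the two sides are half the lengths of the adjacent pools, where an absent pool has length zero. So the two conditions are equivalent to $\rho$-admissibility, which proves necessity.

Every step outcome is regular here, since the diagonal entries of the Jacobian are $(e_{i+1}-e_i)/t_i^2>0$ and (A.12) makes the determinant positive. By Proposition 2 and a diagonal argument, it suffices to approximate a given admissible outcome by strictly $\rho'$-admissible outcomes with $\rho'\to\rho$.

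Only finitely many pools lie above any given pool. If there are infinitely many, they accumulate from above at the end of the separating interval, which may be $\underline\theta$. In that case, extend separation to a nearby cutoff. Next, perturb the finitely many pool lengths so that they increase strictly and have the same sum. If $e(\underline\theta+)>0$, lower it slightly so that $U(\underline\theta)>k\underline\theta$.

Incentive compatibility determines education through $de=k\theta\,dw$, so these changes are small in $L^1$. The resulting outcome is strictly $\rho'$-admissible for some $\rho'$ slightly above $\rho$, or for $\rho'=\infty$ if $\rho=\infty$. $\blacksquare$

### Proof of Proposition 3

For part 1, measure education in units of $(1-\chi_n)^{1/r}$. The game becomes $\Gamma(0,\sigma_n',h_n')$, where $(\sigma_n',h_n')=(\sigma_n,h_n)/(1-\chi_n)^{1/r}$, and education is bounded by a fixed $\bar e$.

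Suppose $\sigma_n'+h_n'\to0$. Every subsequence has a further subsequence on which $h_n'/\sigma_n'$ converges in $[0,\infty]$. Along it, Corollary 1 and Lemma 1 give equilibria whose mean squared error vanishes. The infimum of this error over equilibria therefore tends to zero along the whole sequence.

Conversely, suppose $h_n'\ge\delta$ on a subsequence. Then the number of messages in use is bounded, and the error is at least $\mathbb E[\operatorname{Var}(\theta\mid e)]$, which is bounded away from zero. Suppose instead that $\sigma_n'\ge\delta$ on a subsequence. With probability at least $\Pr(|Z|\le1)$, the observation lies in $[-\sigma_n',\bar e+\sigma_n']$. There, the likelihood ratios between messages in $[0,\bar e]$ are uniformly bounded, so the posterior variance is bounded away from zero.

For part 2, let $x$ be the supremum of education in an equilibrium. By continuity, $x$ is optimal for $\bar\theta$, so $c(x|\bar\theta)\le\bar\theta-\underline\theta$. Moreover,
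$$m'(y)=\frac{\operatorname{Cov}(\theta,e\mid Y=y)}{\sigma^2}\le\frac{(\bar\theta-\underline\theta)\,x}{4\sigma^2}.$$
Comparing $x$ with zero education gives
$$\gamma x^2\le c(x|\bar\theta)\le k[W(x)-W(0)]\le\frac{k(\bar\theta-\underline\theta)}{4\sigma^2}\,x^2.$$
Under the stated bound on $k=1-\chi$, this forces $x=0$. $\blacksquare$
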